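# Minimax-Optimal Byzantine-Robust Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated conformal prediction calibrates prediction sets from score statistics held by many clients, and a few Byzantine clients can ruin its coverage. The certificate of Kang et al. (2024) against such clients has an error that grows with the number of attackers and with the number of histogram bins. We determine the smallest achievable coverage error, up to constant factors at each fixed coverage level. The result holds for arbitrary local sample sizes, every malicious minority, every degree of heterogeneity, and every failure probability up to 1/10. The upper bound is attained by Ramp-FCP, a one-round, polynomial-time algorithm that knows neither the heterogeneity nor the failure probability. The lower bound applies to every method of choosing a score threshold. The optimal error is not the sum of the errors for homogeneous clients and for infinitely many samples: it can exceed that sum by an unbounded factor, which we identify.

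## 1 Introduction

In medical and other high-stakes applications, a classifier is more useful when it returns a set of labels that contains the truth with a prescribed probability. *Conformal prediction* builds such sets by thresholding a score at a quantile estimated from held-out data (Vovk et al., 2005).

The held-out data are often spread over institutions that cannot pool them. Federated conformal prediction (FCP) estimates the quantile from local summaries (Lu et al., 2023). A Byzantine client can falsify its summary and so move the threshold.

Kang et al. (2024) introduced this problem and proposed Rob-FCP, which discards clients with outlying score histograms. Suppose that each of $K$ clients holds $n$ samples, $m\le K/3$ clients are malicious, histograms have $H$ bins, and benign clients have heterogeneity $\sigma$. Their certified coverage error is then of order $mH/\sqrt n+m\sigma$, ignoring logarithms. At a fixed malicious fraction, this certificate worsens as the federation grows.

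In this paper, we find the optimal certificate. Our algorithm, Ramp-FCP, limits each client's influence instead of trying to identify attackers. Clipping also limits influence, but it biases the aggregate when clients differ. We replace it with a bounded, monotone function whose expectation is linear to high order. A matching attack shows that the remaining error is unavoidable.

**Technical Contributions:**

- We certify a coverage error $O(r^*)$, where $r^*$ is an explicit function of the sample sizes, the number of attackers, the heterogeneity and the confidence. It does not involve $H$ (Theorem 1).
- We prove a matching lower bound for every sample-size profile, up to the breakdown point and with no logarithmic gap (Theorem 2).
- We give $r^*$ in closed form for equal sample sizes (Corollary 3). With a small malicious ratio $\tau$ and heterogeneity $1/\sqrt n$, the cost of the attack is of order
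$$\frac{\tau}{\sqrt n}\sqrt{\frac{\log(1/\tau)}{\log\log(1/\tau)}}\qquad\text{for } n\ge\log(1/\tau).$$

## 2 Preliminaries

### 2.1 Conformal prediction

Fix a non-conformity score $S(x,y)$, trained independently of the calibration data. A threshold $\hat q\in[-\infty,\infty]$ defines the prediction set $\hat C(x)=\{y:S(x,y)\le\hat q\}$. If the test score has distribution function $F$, the coverage given $\hat q$ is
$$\mathbb P[Y_{\rm test}\in\hat C(X_{\rm test})\mid\hat q]=F(\hat q).$$
Given $\alpha\in(0,1)$, we want $F(\hat q)$ to be close to $1-\alpha$ with probability at least $1-\beta$ over calibration. Throughout, $0<\beta\le1/10$.

### 2.2 Federated conformal prediction

There are $K$ clients with sample sizes $n_1\ge\dots\ge n_K\ge1$. Put $N=\sum_kn_k$. Following Lu et al. (2023), client $k$ has weight $w_k=(n_k+1)/(N+K)$. We write $w(B)=\sum_{k\in B}w_k$.

Suppose that $m$ clients are malicious and $K_b=K-m$ are benign, with $\tau=m/K_b<1$. Theorem 1 of Kang et al. (2024) states that, with probability $1-\beta$ and apart from sketching terms, the coverage error of Rob-FCP is at most
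$$\frac{H\,\Phi^{-1}\!\big(1-\frac{\beta}{2HK_b}\big)}{2\sqrt{n_b}}\Big(1+\frac{2N_m}{n_b(1-\tau)}\Big)+\frac{N_m\sigma}{n_b(1-\tau)}.\tag{1}$$
Here $\Phi$ is the standard normal distribution function, $n_b$ is the smallest benign sample size, and $N_m$ is the total malicious sample size. The heterogeneity $\sigma$ is the largest $\ell_1$ distance between benign population histograms.

## 3 Ramp-FCP and coverage guarantees

### 3.1 Threat model

The server knows the sample sizes and $m$, where $1\le m<K/2$. It does not know the benign set $B$, which is fixed before the data are drawn. Benign scores are independent, and those of client $k$ have distribution function $F_k$. For some unknown $\delta\in[0,1]$,
$$\sup_t|F_k(t)-F_l(t)|\le\delta\qquad(k,l\in B).$$
As in the proof of (1), the test distribution is the benign mixture $F=\sum_{k\in B}w_kF_k/w(B)$.

Each benign client reports the function $V_k(t)$, the number of its scores that are at most $t$. Malicious clients may collude, inspect all benign data, and report anything. A report that is not the counting function of $n_k$ real numbers is replaced by a fixed valid one.

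Histogram reports are the special case in which each score is replaced by its bin index. In that case one can take $\delta=\sigma/2$.

### 3.2 Ramp-FCP algorithm

For each candidate error radius $r$, Ramp-FCP builds bounded influence functions and uses them to bracket the target quantile. It then intersects the brackets.

**Moment-matched ramps.** Let $\mathbb E_\theta$ denote expectation over independent $\pm1$ signs with mean $\theta$. With the convention $0^0=1$, define
$$\eta(n,M,d)=\mathbb I[M<1]\cdot\min(1,d/M)^{\lfloor nM^2\rfloor}.$$

**Lemma 1 (Ramp).** *For every $n\ge1$ and $M>0$, there is an odd, nondecreasing function $g=g_{n,M}$ of the sum of $n$ signs such that:*

1. *$|g|\le32M$;*
2. *flipping one sign changes $g$ by at most $4/n$;*
3. *$|\mathbb E_\theta g-\theta|\le|\theta|\,\eta(n,M,d)$ for all $d>0$ and $|\theta|\le\min(1,2d)$.*

**Influence functions.** For $r>0$, set
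$$\lambda_k=r\sqrt{n_k}+r^2n_k,\qquad M_k=\frac r{mw_k},$$
and define
$$I(r)=\max_{b\ge0}\Big\{\sum_{k=1}^K\min(b,\lambda_k)\tanh\lambda_k-2mb\Big\},\qquad D(r,d)=d\sum_{k=1}^Kw_k\,\eta(n_k,M_k,d).\tag{2}$$
Let $b_r$ attain the maximum. On $z\in\{\pm1\}^{n_k}$, client $k$ is assigned either a ramp or a vote:
$$f_k(z)=\begin{cases}r(n_k+1)\,g_{n_k,M_k}\big(\sum_iz_i\big)&\text{if }D(r,44r)\le r,\\[2pt]\min(b_r,\lambda_k)\,\operatorname{sgn}\big(\sum_iz_i\big)&\text{otherwise.}\end{cases}\tag{3}$$

**Quantile computation.** Fix a level $u\in(0,1)$. Let $\psi_k(x)$ be the expectation of $f_k$ on independent signs, of which $x$ have mean $1-u$ and $n_k-x$ have mean $-u$. The function $\psi_k$ is nondecreasing. Set
$$\hat q_r(u)=\inf\Big\{t\in\mathbb R:\sum_{k=1}^K\psi_k(V_k(t))\ge0\Big\}.$$
Put $\hat q_r(u)=-\infty$ for $u\le0$ and $\hat q_r(u)=+\infty$ for $u\ge1$.

**Selection of the radius.** We use the method of Lepski (1991). For $r_j=2^j/\sqrt N$, $j\ge0$, form the bracket
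$$\mathcal T_j=\big[\hat q_{r_j}(1-\alpha-52r_j),\ \hat q_{r_j}(1-\alpha+52r_j)\big].$$
Take the smallest $j$ for which $\bigcap_{i\ge j}\mathcal T_i$ is nonempty, and output its right endpoint $\hat q$.

Only $O(\log N)$ brackets differ from $[-\infty,\infty]$. Each ramp is found by a linear program with $O(n_k)$ variables and constraints (Appendix B.1). The algorithm therefore uses one round of communication and time polynomial in $N$.

### 3.3 Coverage guarantee of Ramp-FCP

Define
$$r_{\rm byz}=\inf\{r>0:I(r)\ge\log(1/\beta)\},\qquad r_{\rm het}=\inf\{r>0:D(r,\delta)\le r\},$$
and let $r^*=\max(r_{\rm byz},r_{\rm het})$.

**Theorem 1 (Coverage guarantee of Ramp-FCP).** *Under the threat model of Section 3.1, with probability at least $1-\beta$,*
$$1-\alpha-416\,r^*\ \le\ F(\hat q)\ \le\ 1-\alpha+416\,r^*+\epsilon,$$
*where $\epsilon$ is the mass of $F$ at $\hat q$. In particular, $\epsilon=0$ for continuous scores.*

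*Remark.* **(R1)** The quantity $I(r)$ measures the evidence for a coverage gap $r$ that survives the attack. The quantity $D(r,\delta)$ measures the bias caused by limiting each client's influence to $O(r/m)$.

**(R2)** For histograms, $\epsilon$ is the mass of the bin containing the threshold, and it enters only the upper bound. In contrast to (1), there is no penalty for the number of bins.

**(R3)** We always have $r_{\rm het}\le\delta$ and $r_{\rm byz}\le\sqrt{2\log(K/\beta)/n_{2m+1}}$ (Lemma B.1). If a smallest client is benign, then $n_b\le n_{2m+1}$ and $N_m\ge n_b$, so $r^*$ is at most a universal multiple of (1). This covers equal sample sizes. For every size profile, it also covers the malicious set that maximizes (1).

**(R4)** Some restriction is needed in this comparison, because (1) can fail when $N_m\ll n_b$. Take two benign clients of size $n$ and one attacker of size 1 who copies the first client's histogram. Rob-FCP discards the second client, so its error need not become small as $n$ grows and the bins are refined. Yet (1) tends to zero for each fixed $H$.

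**(R5)** The algorithm uses neither $\delta$ nor $\beta$. Theorem 1 holds for every $\beta\le1/10$ with the same output $\hat q$.

*Proof sketch.* By monotonicity, the accuracy of $\hat q_r(u)$ reduces to two tests at fixed population quantiles. For $r>r_{\rm het}$, an exponential moment bound shows that each test fails with probability at most $e^{-I(r)}$. These probabilities decay fast enough along the grid to be summed without loss. The complete proof is in Appendix B.2.

## 4 Optimality of Ramp-FCP

### 4.1 A matching lower bound

**Theorem 2 (Minimax lower bound).** *Fix $n_1,\dots,n_K,m,\delta,\alpha,\beta$. Consider any possibly randomized threshold rule that knows these parameters and receives unbinned scores. Suppose that*
$$\mathbb P\big[|F(\hat q)-(1-\alpha)|\le\rho\big]\ge1-\beta$$
*for every instance of Section 3.1 with continuous $F_k$. Then, for a universal $c_0>0$,*
$$\rho\ge c_0\min(\alpha,1-\alpha)\min(1,r^*).$$

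*Remark.* **(R1)** For fixed $\alpha$, Theorems 1 and 2 show that the minimax coverage error has order $\min(1,r^*)$, uniformly in all other parameters.

**(R2)** Interaction does not help, since attackers can replace their data and then follow any protocol.

**(R3)** The hard instances have $\sigma\le\delta$ for every choice of bins. The lower bound therefore does not rely on our weaker notion of heterogeneity.

*Proof sketch.* We construct two worlds with the same reports and different target quantiles. For $r_{\rm byz}$, we pair the $2m$ largest clients and disguise each pair with at most one attacker. The attackers saved in this way disguise further clients. For $r_{\rm het}$, polynomial extrapolation makes a change among mildly heterogeneous clients resemble a few distant outliers, which attackers can then supply. The complete proof is in Appendix B.3.

### 4.2 The optimal error for equal sample sizes

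Below, $\asymp$ hides universal constants.

**Corollary 3 (Closed form).** *Let $n_k=n$ for all $k$, and let $\Lambda=\log(K/m)$. Then*
$$r^*\asymp\sqrt{\frac{\log(1/\beta)}{n(K-2m)}}+\tau\sqrt{\frac{\log\frac e{1-\tau}}n}+\tau\delta+\tau\min\Bigg\{1,\sqrt{\frac{\Lambda}{n\log\big(e+\frac\Lambda{n\delta^2}\big)}}\Bigg\},$$
*where the last term is zero if $\delta=0$.*

*Remark.* **(R1)** For $\tau\le1/2$, the cost of the attack depends on the malicious fraction, whereas (1) depends on the malicious count. The coefficient of the heterogeneity falls from $m/(1-\tau)$ to $O(\tau)$.

**(R2)** Suppose that $\tau$ is small, $n\ge\Lambda$, and the first term is negligible. The optimal error is then as follows.

| Heterogeneity | Optimal coverage error |
|---|---|
| $\delta\le\sqrt{\tau/n}$ | $\tau/\sqrt n$ |
| $\delta=1/\sqrt n$ | $\tau\sqrt{\Lambda/(n\log\Lambda)}$ |
| $\delta\ge\sqrt{\Lambda/n}$ | $\tau\delta$ |

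The middle row shows that the natural guess $\tau/\sqrt n+\tau\delta$ is unattainable. At $\delta=\sqrt{\tau/n}$ and at $\delta=1/\sqrt n$, Ramp-FCP beats both benchmark rates $\tau/\sqrt n+\delta$ and $\tau\sqrt{\Lambda/n}$ (Section 5) by an unbounded factor.

## 5 Related work

**Conformal prediction** was extended to federated data by Lu et al. (2023) and Humbert et al. (2023), among others. The closest work is Kang et al. (2024), whose model we use and whose main theorem we improve. Lari et al. (2026) combine histogram filtering with partial model sharing to protect training as well. Dubey et al. (2026) treat Byzantine nodes in federated retrieval-augmented generation. We know of no earlier minimax characterization of the coverage error in Byzantine FCP.

**Byzantine learning** from batches supplies the benchmark rates. Qiao and Valiant (2018) obtain error of order $\tau/\sqrt n+\delta$ from sufficiently many batches whose laws are within total variation $\delta$ of a reference law. Their target is that reference law. Yin et al. (2018) obtain a $\tau/\sqrt n$ term for homogeneous clients. Filtering (Jain and Orlitsky, 2020) and trimmed means of sub-Gaussian averages (Lugosi and Mendelson, 2021) have contamination terms of order $\tau\sqrt{\Lambda/n}$.

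Chen et al. (2022) and Ng et al. (2026) allow unequal batch sizes with a common benign law, and the latter match their lower bound up to polylogarithmic factors. Tian et al. (2026) allow heterogeneous tasks of equal size and match up to logarithmic factors. Peng and Neykov (2026) study Gaussian means near the breakdown point. Our bounds treat unequal sizes, heterogeneity and proximity to breakdown together. The effect in Corollary 3 is visible only once logarithmic gaps are removed.

**Our techniques** draw on several earlier ideas. Capped votes and the masking of nearby laws go back to Huber (1964, 1965); see also Chen et al. (2018). Error floors caused by heterogeneity appear in Karimireddy et al. (2022). Pairing polynomial bias correction with moment-based priors follows Cai and Low (2011) and Wu and Yang (2016). Jung and Gao (2026) study related total variation questions for Gaussian mixtures.

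## 6 Conclusion

We determined the order of the minimax coverage error in Byzantine FCP for arbitrary sample sizes, heterogeneity, and malicious minorities. Ramp-FCP attains it in one round without knowing the heterogeneity. The rate shows that sampling noise and heterogeneity together give attackers more power than their separate effects suggest.

## A Limitations and future works

The results are theoretical, and the constants are large and not optimized. The two bounds differ by a factor that depends on $\alpha$, so the optimal dependence as $\alpha\to0$ remains open. Like (1), Theorem 1 assumes that $m$ is known. Optimality is among threshold rules, in the worst case over the malicious set.

## B Omitted proofs

Write $p=1-\alpha$ and $\ell=\log(1/\beta)>1$. For a given radius $r$, write $x_k=r\sqrt{n_k}$ and $t_k=\tanh\lambda_k$, so that $\lambda_k=x_k+x_k^2$. We use the elementary bounds
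$$\frac y{1+y}\le\tanh y\le\min(1,y),\qquad1-\tanh y\le2e^{-2y}\quad(y\ge0),\qquad\sum_k\frac{w_k^2}{n_k}\le\frac2{N+K}.\tag{4}$$
We also use three published inequalities.

- **(F1)** A polynomial $P$ of degree at most $L$ in independent uniform signs satisfies $\|P\|_2\le e^L\|P\|_1$ (O'Donnell, 2014, Theorem 9.22).
- **(F2)** If changing any one of $n$ independent inputs changes $g$ by at most $c$, then $\log\mathbb Ee^{t(g-\mathbb Eg)}\le t^2nc^2/8$ for all real $t$ (McDiarmid, 1989).
- **(F3)** For two probability laws, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemmas 2.5 and 2.6).

### B.1 Proof of Lemma 1

If $M\ge1$, let $g$ be the average of the signs. If $nM^2<1$, let $g=0$. Otherwise put
$$J=\lfloor nM^2\rfloor\ge nM^2/2,\qquad L=44J.$$
Let $\Sigma$ be the sum of $n-1$ signs, and let $\mathcal W=\{|\Sigma|\le\sqrt{5nL}\}$.

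**Part (a): construction of the slope.** Hoeffding's inequality gives $\mathbb P_0[\mathcal W^c]\le2e^{-5L/2}\le e^{-2L}/4$. Let $P$ be a polynomial in $\Sigma$ of degree at most $L$. By Cauchy–Schwarz and (F1), $\mathbb E_0[|P|\mathbb I_{\mathcal W^c}]\le\frac12\mathbb E_0|P|$. Hence
$$|\mathbb E_0[P\,\mathbb I_{\mathcal W^c}]|\le\mathbb E_0[|P|\,\mathbb I_{\mathcal W}].$$
The linear functional $P\,\mathbb I_{\mathcal W}\mapsto\mathbb E_0[P\,\mathbb I_{\mathcal W^c}]$ is therefore well defined and has norm at most one with respect to $L^1$. By Hahn–Banach, it is represented by a function $v(\Sigma)$ with $|v|\le1$.

Set $\varphi=(1+v)\mathbb I_{\mathcal W}$. Then
$$0\le\varphi\le2,\qquad\varphi=0\text{ off }\mathcal W,\qquad\mathbb E_0[(\varphi-1)P]=0\text{ whenever }\deg P\le L.\tag{5}$$
Averaging $\varphi(s)$ with $\varphi(-s)$ makes $\varphi$ even and preserves (5). Since $\Sigma$ takes only $n$ values, (5) is a linear program with $O(n)$ variables and constraints.

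**Part (b): properties of the ramp.** Let $g$ be the odd function on $\{-n,-n+2,\dots,n\}$ with increments
$$g(s+1)-g(s-1)=2\varphi(s)/n.$$
It is nondecreasing and satisfies property 2. Since $nM\ge1$,
$$|g|\le\frac1n\sum_s\varphi(s)\le\frac{2(\sqrt{5nL}+1)}n\le\frac{2(15nM+1)}n\le32M.$$

We have $\mathbb E_0g=0$. Differentiating one coordinate at a time gives $\frac d{d\theta}\mathbb E_\theta g=\mathbb E_\theta\varphi(\Sigma)$. For property 3, it thus suffices to show that $|\mathbb E_\theta\varphi-1|\le\eta(n,M,d)$ for $|\theta|\le\min(1,2d)$. If $d\ge M$, this follows from $|\varphi-1|\le1$.

Let $d<M$. The likelihood ratio of the $n-1$ signs is $\sum_j\theta^j\Pi_j$, where $\Pi_j$ is the $j$-th elementary symmetric polynomial. The $\Pi_j$ are orthogonal with $\|\Pi_j\|_2^2=\binom{n-1}j$, and $\Pi_j$ is a polynomial of degree $j$ in $\Sigma$. By (5) and Cauchy–Schwarz,
$$|\mathbb E_\theta\varphi-1|^2\le\sum_{j>L}\binom{n-1}j\theta^{2j}\le\sum_{j>L}\Big(\frac{8eJ}j\Big)^j\Big(\frac dM\Big)^{2j}\le\Big(\frac dM\Big)^{2J}.$$
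The last step uses $8e/44<1/2$. ∎

### B.2 Proof of Theorem 1

We first prove two lemmas.

**Lemma B.1.** *The following hold.*

1. *$I(\kappa r)\ge\kappa I(r)\ge0$ for $\kappa\ge1$.*
2. *$x_k^2\le\lambda_kt_k\le4x_k^2$. Hence $I(r)\le4Nr^2$ and $r_{\rm byz}\ge1/(2\sqrt N)$.*
3. *$r_{\rm byz}\le\sqrt{2\log(K/\beta)/n_{2m+1}}$.*
4. *$D(r,d)$ is nonincreasing in $r$, nondecreasing in $d$, and at most $d$. Hence $r_{\rm het}\le\delta$, and $D(r,\delta)\le r$ for all $r>r_{\rm het}$.*

*Proof.* For claim 1, note that $\lambda_k(\kappa r)\ge\kappa\lambda_k(r)$ and take $b=\kappa b_r$ in (2). Claim 2 follows from (4), and claim 4 follows from the definition of $\eta$. At the radius in claim 3, take $b=\lambda_{2m+1}\ge2\log(K/\beta)$. Then
$$I(r)\ge b\big((2m+1)\tanh b-2m\big)\ge b(1-2Ke^{-2b})\ge b/2\ge\ell.\qquad∎$$

For numbers $(\theta_k)_{k\in B}$, write $\bar\theta=\sum_{k\in B}w_k\theta_k/w(B)$.

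**Lemma B.2.** *Suppose that $D(r,\delta)\le r$. Let $\theta_k\in[-1,1]$, $k\in B$, differ pairwise by at most $\delta$ and satisfy $\bar\theta\ge52r$. With $\bar f=\max_k\|f_k\|_\infty$,*
$$m\bar f+\sum_{k\in B}\log\mathbb E_{\theta_k}e^{-f_k}\le-I(r).\tag{6}$$

*Proof.* The assumptions force $52r\le1$. Since $f_k$ is nondecreasing, lowering any $\theta_k$ can only increase the left side of (6).

*Case (1): ramps.* Put $d=\max(\delta,44r)\le1$, so that $D(r,d)\le r$. Replace each $\theta_k$ by $\min(\theta_k,c)$, with $c$ chosen so that $\bar\theta=44r$. Pairwise differences do not grow, so now $|\theta_k|\le2d$.

Clients with $M_k<d$ have $\eta(n_k,M_k,d)=1$, so their total weight is at most $r/d$. Every other client has $w_k\le r/(md)$. Thus $w(B^c)\le2r/d\le1/22$. By Lemma 1,
$$\sum_{k\in B}w_k\mathbb E_{\theta_k}g_{n_k,M_k}\ge44r\,w(B)-2D(r,d)\ge40r.$$
Let $s=(N+K)r$. Then $f_k=sw_kg_{n_k,M_k}$ and $m\bar f\le32sr$. By (F2) and (4), the left side of (6) is at most
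$$32sr-40sr+2s^2\sum_k\frac{w_k^2}{n_k}\le-4(N+K)r^2\le-I(r).$$

*Case (2): votes.* Here $D(r,44r)>r\ge D(r,\delta)$, so $\delta<44r$ and every $\theta_k\ge8r$. We may take $\theta_k=\theta:=8r$.

Let $\Sigma$ be the sum of the $n_k$ signs. Let $Y$ be its sign, with ties broken by a fair coin, and put $\zeta=\operatorname{artanh}\theta\ge\theta$. The likelihood ratio with respect to uniform signs is $e^{\zeta\Sigma}/\cosh^{n_k}\zeta$. Therefore
$$\frac{\mathbb P_\theta[Y=1]}{\mathbb P_\theta[Y=-1]}=\frac{\mathbb E_0e^{\zeta|\Sigma|}}{\mathbb E_0e^{-\zeta|\Sigma|}}\ge\max\big\{e^{\zeta\mathbb E_0|\Sigma|},\ \cosh^{n_k}\zeta\big\}.$$
Hölder's inequality and $\mathbb E_0\Sigma^4\le3n_k^2$ give $\mathbb E_0|\Sigma|\ge\sqrt{n_k/3}$. Also $\cosh\zeta=(1-\theta^2)^{-1/2}\ge e^{\theta^2/2}$. So the log-odds of $Y$ are at least
$$\max\big(8x_k/\sqrt3,\ 32x_k^2\big)\ge7x_k/\sqrt3+4x_k^2\ge4\lambda_k.$$
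For $0\le y\le\lambda_k$, Jensen's inequality over the coin now gives
$$\mathbb E_\theta e^{-y\operatorname{sgn}\Sigma}\le\mathbb E_\theta e^{-yY}\le\frac{\cosh(2\lambda_k-y)}{\cosh2\lambda_k}\le e^{-yt_k}.$$
Hence the left side of (6) is at most
$$mb_r-\sum_{k\in B}\min(b_r,\lambda_k)t_k\le2mb_r-\sum_{k=1}^K\min(b_r,\lambda_k)t_k=-I(r).\qquad∎$$

*Proof of Theorem 1.* Let $Q(u)=\inf\{t:F(t)\ge u\}$ for $0<u<1$. Put $Q(u)=-\infty$ for $u\le0$ and $Q(u)=+\infty$ for $u\ge1$.

**Part (a): one radius.** Let $r>r_{\rm het}$. We claim that each inequality in
$$Q(u-52r)\le\hat q_r(u)\le Q(u+52r)\tag{7}$$
fails with probability at most $e^{-I(r)}$. This is trivial if $u\notin(0,1)$ or if the relevant quantile is infinite.

Take $t=Q(u+52r)$ and $\theta_k=F_k(t)-u$, so that $\bar\theta\ge52r$. Attach to each benign score an independent sign, with mean $1-u$ if the score is at most $t$ and mean $-u$ otherwise. Unconditionally, the signs of client $k$ are independent with mean $\theta_k$. Given the scores, the expectation of $f_k$ is $\psi_k(V_k(t))$.

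The malicious terms sum to at least $-m\bar f$. By Markov's inequality, Jensen's inequality and Lemma B.2,
$$\mathbb P\Big[\sum_k\psi_k(V_k(t))\le0\Big]\le e^{m\bar f}\prod_{k\in B}\mathbb E_{\theta_k}e^{-f_k}\le e^{-I(r)}.$$
Outside this event, $\hat q_r(u)\le t$.

Next take $t=Q(u-52r)$ and $\theta_k=F_k(t-)-u$, so that $\bar\theta\le-52r$. Since the $f_k$ are odd, the same argument gives $\sum_k\psi_k(V_k(t-))<0$, except with probability $e^{-I(r)}$. The sum is nondecreasing in $t$, so $\hat q_r(u)\ge t$.

**Part (b): selection of the radius.** Let $r_j$ be the first grid point exceeding $2r^*$. Since $r_0\le2r^*$, we have $r_j\le4r^*$. Lemma B.1 gives $I(r_{j+i})\ge2^{i+1}\ell$ for $i\ge0$.

Apply (7) at every $r_i$ with $i\ge j$, at both levels $u=p\pm52r_i$. The total failure probability is at most
$$4\sum_{i\ge0}\beta^{2^{i+1}}\le\frac{4\beta^2}{1-\beta^2}\le\beta.$$
If nothing fails, every $\mathcal T_i$ with $i\ge j$ contains $Q(p)$. The selected index is then at most $j$, and so
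$$\hat q\in\mathcal T_j\subseteq[Q(p-104r_j),\,Q(p+104r_j)].$$
Thus $F(\hat q)\ge p-416r^*$ and $F(\hat q)-\epsilon\le p+416r^*$. ∎

### B.3 Proof of Theorem 2

Put $a=\min(\alpha,1-\alpha)$ and $h=a\delta/5$. For $\theta\in[0,a/5]$, let $P_\theta^n$ be the law of $n$ independent Bernoulli$(p+\theta)$ bits. We first construct the priors needed for $r_{\rm het}$.

**Lemma B.3.** *Let $0<6\delta<M<1$ and $0\le\Delta\le h\,\eta(n,M,\delta)/6$. There are priors $\pi_0,\pi_1$ on $[0,h]$ such that:*

1. *the mean of $\pi_1$ exceeds that of $\pi_0$ by $\Delta$;*
2. *both have variance at most $a^2/n$;*
3. *the mixtures $\int P_\theta^n\,d\pi_0$ and $\int P_\theta^n\,d\pi_1$ are within total variation $15\Delta/(aM)$.*

*Proof.* Put
$$J=\lfloor nM^2\rfloor,\qquad L=1+\lfloor J/4\rfloor,\qquad R=\frac a5\sqrt{L/n}.$$
Since $nM^2/4\le L\le n$, we have $h\le aM/10\le R\le a/5$.

Let $\mathcal L_0,\dots,\mathcal L_L$ be the Lagrange basis polynomials for the nodes $y_i=ih/L$. Let the signed measure $\nu$ put mass $\mathcal L_i(R)$ at $y_i$, and an additional mass $-1$ at $0$. It has total mass $0$ and first moment $R$. Moreover,
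$$\sum_i|\mathcal L_i(R)|\le\sum_i\frac{(RL/h)^L}{i!\,(L-i)!}\le(2eR/h)^L.$$
So the positive and negative parts $\nu_\pm$ have equal mass, at most $(2eR/h)^L$.

The measures $(\Delta/R)\nu_\pm$ thus have a common mass $\zeta\le(\delta/M)^J(2eR/h)^{L-1}$. If $L\ge2$, then $L\le J\le nM^2$, so $2eR/h\le2eM/\delta\le(M/\delta)^2$. Since $L-1\le J/4$, in all cases
$$\zeta\le(\delta/M)^{J/2}\le6^{-J/2}\le\frac1{J+1}.$$
Obtain $\pi_1$ and $\pi_0$ by adding mass $1-\zeta$ at $0$ to $(\Delta/R)\nu_+$ and $(\Delta/R)\nu_-$, respectively. Property 1 holds. Both second moments are at most $\zeta h^2\le a^2M^2/(J+1)\le a^2/n$, which gives property 2.

For property 3, the likelihood ratio of $P_\theta^n$ to $P_0^n$ at the bit vector $\xi$ is
$$\prod_{i=1}^n\Big(1+\theta\,\frac{\xi_i-p}{p\alpha}\Big).$$
The coefficients of the powers $\theta^j$ are orthogonal under $P_0^n$, with squared norms at most $\binom nja^{-2j}$.

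Interpolation reproduces $\theta^j$ for $j\le L$. For $j>L$, the Lagrange remainder formula on $[0,R]$ gives
$$\Big|R^j-\sum_i\mathcal L_i(R)y_i^j\Big|\le\binom j{L+1}R^j\le(2R)^j.$$
By Cauchy–Schwarz,
$$\Big\|\sum_i\mathcal L_i(R)P_{y_i}^n-P_R^n\Big\|_1^2\le\sum_{j>L}\binom nj\Big(\frac{4L}{25n}\Big)^j\le\sum_{j\ge2}\Big(\frac{4e}{25}\Big)^j\le1.$$
Hence $\|\int P_\theta^n\,d\nu\|_1\le1+\|P_R^n-P_0^n\|_1\le3$. The total variation between the mixtures is at most $3\Delta/(2R)\le15\Delta/(aM)$. ∎

*Proof of Theorem 2.* We may assume $\rho\le a/4$. The proof has four parts: (a) a reduction to two worlds, (b) a bound from the heaviest clients, (c) the bound by $r_{\rm byz}$, and (d) the bound by $r_{\rm het}$.

**Part (a): reduction to two worlds.** On $[0,1]$, define
$$T(t)=\min\big(t/p,\,(1-t)/\alpha\big),\qquad G_\theta(t)=t+\theta T(t).$$
A score with distribution function $G_\theta$ is generated from a Bernoulli$(p+\theta)$ bit: draw uniformly from $[0,p]$ if the bit is one, and from $(p,1]$ otherwise. We may therefore describe all reports by bit vectors. The laws $G_\theta$ and $G_{\theta'}$ are at total variation distance $|\theta-\theta'|$.

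If $F_k=G_{\theta_k}$, then $F=G_{\bar\theta}$. On the event $|F(\hat q)-p|\le\rho$, we have $|\hat q-p|\le a/2$, so $T(\hat q)\ge1/2$. The statistic $(p-\hat q)/T(\hat q)$ is then within $2\rho$ of $\bar\theta$.

A *world* consists of a random malicious set, random parameters $\theta_k\in[0,a/5]$ that differ pairwise by at most $\delta$, and reports. Given the set and the parameters, the benign reports must be independent with laws $P_{\theta_k}^{n_k}$.

Call a realization *legal* if at most $m$ clients are malicious. In that case, pad the malicious set to size $m$ by a fixed rule, leave all reports unchanged, and compute $\bar\theta$ after padding. Given a legal set and the parameters, the malicious reports are a randomized function of the benign data, so the assumed guarantee applies. Running the rule with the same randomness in two coupled worlds gives
$$\mathbb P\big[\text{both are legal, the reports agree, and }|\bar\theta^{(1)}-\bar\theta^{(0)}|>4\rho\big]\le2\beta.\tag{8}$$

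We use the following *masking* of a client. Let priors $\pi_0,\pi_1$ give mixture mass functions $p_0,p_1$ at total variation distance $v$. Draw a common report $z$ from $\max(p_0,p_1)/(1+v)$. In world $s$, declare the client benign with probability $p_s(z)/\max(p_0(z),p_1(z))$, and then draw its parameter from the posterior under $\pi_s$. Otherwise declare it malicious and draw its parameter from $\pi_s$.

In world $s$, the parameter then has law $\pi_s$, a benign report has the required conditional law, and the client is malicious with probability $v/(1+v)\le v$.

**Part (b): the heaviest clients.** Let $\omega=w_1+\dots+w_m$. Generate the reports of the first $m$ clients with parameter $h$, and all others with parameter $0$. Declare the first $m$ clients malicious in world 0, and the last $m$ malicious in world 1. Then $\bar\theta^{(0)}=0$ and $\bar\theta^{(1)}\ge h\omega$. By (8),
$$h\omega\le4\rho.\tag{9}$$

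**Part (c): the bound by $r_{\rm byz}$.** Fix $0<r<\min(1,r_{\rm byz})$, so that $I(r)<\ell$. Put $c=1/200$. All parameters equal $0$ in world 0 and $car$ in world 1.

The $\chi^2$-divergence between the two one-bit laws is at most $2c^2r^2$ in either direction. For the two laws of client $k$, this gives
$$\mathrm{KL}_k\le2c^2x_k^2,\qquad\mathrm{TV}_k\le cx_k,\qquad1+\chi_k^2\le e^{x_k^2}.$$

*Splitting the clients.* Put $A=\sum_{k<2m}(1-t_k)$. Let $j\in\{2m,\dots,K\}$ be largest with $\sum_{2m<k\le j}t_k\le2A$. If $j<K$, take $b=\lambda_{j+1}$ in (2):
$$\ell>b\Big(\sum_{2m<k\le j+1}t_k-A\Big)-b(1-t_{2m})+\sum_{k>j+1}\lambda_kt_k.$$
By maximality of $j$, the expression in large parentheses is at least $t_{j+1}/2$. Also $b(1-t_{2m})\le2\lambda_{2m}e^{-2\lambda_{2m}}\le1/2$. By Lemma B.1,
$$\sum_{k>j}x_k^2\le2\ell+1\le3\ell.\tag{10}$$
This also holds trivially if $j=K$.

For $i\le m$, put $\gamma_i=\frac13\exp(-x_{2i-1}^2)$. Let $\Gamma=\sum_i\gamma_i$ and $x_*=x_{2m+1}$. Since the $x_k$ are nonincreasing, (4) gives
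$$A\le2\sum_{k<2m}e^{-2x_k^2}\le4\sum_{i\le m}e^{-2x_{2i-1}^2}\le12e^{-x_*^2}\,\Gamma.$$
For $k>2m$, (4) also gives $x_k\le(1+x_*)t_k$. Using $(1+x)e^{-x^2}\le2$, we obtain
$$\sum_{2m<k\le j}\mathrm{TV}_k\le24c(1+x_*)e^{-x_*^2}\,\Gamma\le\Gamma/4.\tag{11}$$

*Pairing the largest clients.* For $i\le m$, pair clients $2i-1$ and $2i$. We generate $n_{2i-1}$ bits for each, and client $2i$ reports only its first $n_{2i}$ bits. Let $p_0,p_1$ be the mass functions of $n_{2i-1}$ benign bits in the two worlds, and write $\gamma=\gamma_i\le1/3$.

Draw twice from $p_1$ and keep the draw with the smaller ratio $p_1/p_0$, breaking ties by a fair coin. Call its law $\mu_0$. Since $\mathbb E_{p_1}[p_1/p_0]\le1/(3\gamma)$, Markov's inequality gives
$$\mu_0(z)\le2p_1(z)\,\mathbb P_{p_1}\Big[\frac{p_1}{p_0}\ge\frac{p_1(z)}{p_0(z)}\Big]\le\frac{2p_0(z)}{3\gamma}.$$
Define $\mu_1$ symmetrically. Then
$$U_s=\frac{(1-\gamma)p_s-\gamma\mu_s}{1-2\gamma}\qquad(s=0,1)$$
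is a probability law. The pair has the same reports in both worlds, generated as follows.

- *Type $s$, with probability $\gamma$ for each $s\in\{0,1\}$.* Draw both vectors independently from $p_s$. In world $s$, both clients are benign. In world $1-s$, only the client with the smaller ratio $p_s/p_{1-s}$ is benign, with ties broken by a fair coin.
- *Type 2, with probability $1-2\gamma$.* Draw one vector from $U_0$ and one from $U_1$, and assign them in uniformly random order. In world $s$, only the holder of the $U_s$ draw is benign.

Consider world $s$. Given that both clients are benign, their vectors are independent with law $p_s$. Given that only a specified client is benign, symmetry shows that its vector has law
$$\frac{\gamma\mu_s+(1-2\gamma)U_s}{1-\gamma}=p_s.$$

*Completing the worlds.* Mask each client $2m<k\le j$. Keep the clients $k>j$ benign in both worlds, and couple their joint reports maximally. All these constructions are independent.

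World $s$ has $m-Z_s+E_s$ malicious clients. Here $Z_s$ counts the pairs of type $s$, and $E_s$ counts the masked clients that are malicious. We have
$$\mathbb E\frac1{Z_s+1}=\int_0^1\prod_i(1-\gamma_iy)\,dy\le\frac1\Gamma.$$
By independence, Markov's inequality and (11), $\mathbb P[E_s\ge Z_s+1]\le\mathbb E[E_s]/\Gamma\le1/4$. So both worlds are legal with probability at least $1/2$.

Independently, the reports of the clients $k>j$ agree with probability at least $\frac12\beta^{6c^2}$, by (10) and (F3). For $\beta\le1/10$, we have $\frac14\beta^{6c^2}>2\beta$. Thus (8) forces $car\le4\rho$. Letting $r$ increase and using Lemma B.1,
$$\rho\ge\frac a{800}\min(1,r_{\rm byz})\ge\frac a{1600\sqrt N}.\tag{12}$$

**Part (d): the bound by $r_{\rm het}$.** Fix $0<r<r_{\rm het}$, so that $D(r,\delta)>r$. Suppose for a contradiction that $\rho\le c_0ar$, where $c_0=10^{-7}$. By (9) and (12),
$$\delta\omega\le20c_0r,\qquad N^{-1/2}\le1600c_0r.\tag{13}$$

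A client with $M_k\le6\delta$ has weight at least $r/(6m\delta)$. By (13), there are fewer than $m$ such clients, so they contribute at most $\delta\omega\le r/2$ to $D(r,\delta)$. Clients with $M_k\ge1$ contribute nothing. Therefore the set $\mathcal K=\{k:6\delta<M_k<1\}$ satisfies
$$\sum_{k\in\mathcal K}w_k\,\frac{h\,\eta(n_k,M_k,\delta)}6\ge\frac{ar}{60}.$$
Choose $0\le\Delta_k\le h\,\eta(n_k,M_k,\delta)/6$ with $\sum_{k\in\mathcal K}w_k\Delta_k=\Delta:=ar/150$.

Mask each $k\in\mathcal K$ independently, using the priors of Lemma B.3 with gap $\Delta_k$. Every other client is benign with parameter $0$ and has the same report in both worlds. All reports then agree.

In each world, the expected number of malicious clients is at most
$$\sum_{k\in\mathcal K}\frac{15\Delta_k}{aM_k}=\frac{15m\Delta}{ar}=\frac m{10}.$$
So each world is illegal with probability at most $1/10$.

The expectations of $\sum_kw_k\theta_k$ in the two worlds differ by $\Delta$. Its variance in each world is at most $2a^2/N$, by Lemma B.3 and (4). By Chebyshev's inequality and (13), it deviates from its mean by more than $\Delta/8$ with probability at most $128(240000c_0)^2<1/10$.

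In a legal world, (9) gives
$$\Big|\bar\theta-\sum_kw_k\theta_k\Big|\le h\,w(B^c)\le h\omega\le4\rho\le\Delta/8.$$
Hence, with probability at least $0.6>2\beta$, both worlds are legal and $\bar\theta^{(1)}-\bar\theta^{(0)}\ge\Delta/2>4\rho$. This contradicts (8).

We conclude that $\rho\ge c_0a\,r_{\rm het}$. Together with (12), this proves the theorem. ∎

### B.4 Proof of Corollary 3

**Part (a): evaluation of $r_{\rm byz}$.** Dropping the client index, $I(r)=\lambda\max(Kt-2m,0)$. Put $u=2m/K$ and
$$\lambda_*=\operatorname{artanh}u=\tfrac12\log\frac{1+3\tau}{1-\tau}.$$
If $I(r)\ge\ell$, then $\lambda>\lambda_*$ and $\ell\le(K-2m)\lambda t\le4(K-2m)x^2$.

Conversely, let $\lambda\ge2\lambda_*$. Then $t\ge2u/(1+u^2)$, so $1-u/t\ge(1-u)/2$. This gives $I(r)\ge(K-2m)\lambda t/2\ge(K-2m)x^2/2$.

The positive solution of $x+x^2=\lambda_*$ has order $\min(\lambda_*,\sqrt{\lambda_*})$. Treating $\tau\le1/2$ and $\tau>1/2$ separately shows that this has order $\tau\sqrt{\log(e/(1-\tau))}$. Hence $r_{\rm byz}$ has the order of the first two terms of the corollary. In particular, it is at least a universal multiple of $\tau/\sqrt n$.

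**Part (b): evaluation of $r_{\rm het}$.** If $\delta=0$, then $r_{\rm het}=0$. Otherwise put $M=rK/m$, $y=nM^2$ and $s=n\delta^2$. The condition $D(r,\delta)\le r$ holds exactly when $M\ge1$ or
$$(1+\lfloor y\rfloor)\log(y/s)\ge2\Lambda.\tag{14}$$
Thus $r_{\rm het}=(m/K)\min(1,\sqrt{y_*/n})$, where $y_*$ is the infimum of the solutions of (14).

Put $\Xi=\log(e+\Lambda/s)\ge1$ and $y_0=1+s+\Lambda/\Xi$. At $y=4y_0$,
$$\frac ys\ge\frac{e+\Lambda/s}\Xi\ge\sqrt{e+\Lambda/s}.$$
The left side of (14) is then at least $y\,\Xi/2\ge2\Lambda$, so $y_*\le4y_0$.

Conversely, every solution has $y>s$. It also has $1+y\ge\Lambda/\Xi$, since otherwise $y<\Lambda$ and the left side of (14) would be below $\Lambda$. Hence $1+y_*\asymp y_0$.

Finally, $m/K\asymp\tau$ and $\delta\le1$, so
$$r_{\rm het}+\frac\tau{\sqrt n}\asymp\frac\tau{\sqrt n}+\tau\delta+\tau\min\Big(1,\sqrt{\frac\Lambda{n\,\Xi}}\Big).$$
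Combining this with Part (a) completes the proof. ∎
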